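# A strongly convergent extragradient method with optimal rate for smooth monotone variational inequalities on bounded sets in UMD Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider monotone variational inequalities on bounded closed convex subsets of a UMD Banach space. If the mapping has a Lipschitz continuous derivative, we show that an extragradient method using only $N$ values of the mapping finds a point with Stampacchia gap $O(1/N)$. This is the Hilbert space rate, obtained without 2-uniform convexity. In UMD spaces of cotype $q$, a derivative that is Hölder continuous of order greater than $1-2/q$ suffices. If the norm is also uniformly convex and smooth, a restarted version attains this rate without knowing any constant of the mapping. It converges strongly to a common solution of the variational inequality and a fixed point problem for a continuous relatively quasi-nonexpansive mapping, provided that one exists. No deterministic method has a better worst-case order in an infinite-dimensional UMD space, and in some uniformly convex and uniformly smooth spaces no deterministic method attains it. The distance-generating functions are defined by an infimum in general, and we give explicit ones in $L_p$, $2<p<\infty$.

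**Keywords:** variational inequalities; extragradient method; UMD space; oracle complexity; strong convergence

**Mathematics Subject Classification:** 47J20, 65K15, 46B09, 90C60

## 1. Introduction

Variational inequalities originate in Signorini's contact problem, and their existence theory has been set in reflexive Banach spaces since the work of Hartman and Stampacchia [1]. This generality matters in applications. For instance, a contact problem with a power-law material is naturally posed in $W^{1,p}$.

The basic algorithm is the extragradient method of Korpelevich [2], whose many variants include the subgradient extragradient method [3]. For a Lipschitz monotone mapping and a strongly convex distance-generating function, Nemirovski [4] and Nesterov [5] obtained a dual gap $O(1/N)$ from $N$ evaluations. This order is optimal in Hilbert spaces [6,7], where anchoring yields comparable bounds for the residual [8,9].

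In Banach spaces, Ma, Yang and Yin [10] proposed a method for pseudomonotone variational inequalities and fixed point problems, aiming at strong convergence without knowledge of the Lipschitz constant. Like much of this literature, they assume that the space is 2-uniformly convex. This excludes $L_p$ and $W^{1,p}$ for $p>2$. Line search methods apply in such spaces [11], but the analysis of [4], carried out with a $p$-uniformly convex function, gives only $O(N^{-2/p})$. Sherman's area convexity [12,13] avoids strong convexity for certain bilinear problems, using the entries of the matrix. Higher-order methods [14,15] exploit smoothness of nonlinear mappings in Euclidean geometry, using their derivatives.

We ask whether the Hilbert space rate can be reached for nonlinear problems in these spaces from values of the mapping alone. Let $X$ be a UMD space with constant $\beta$, and let $C\subset X$ be closed and convex with finite diameter $D$. Let $F$ be monotone on $C$, with $\|F'\|\le L$ and $F'$ Lipschitz with constant $H$ on $C$. We prove that $2n$ values of $F$ suffice to find $v\in C$ with
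$$
\sup_{u\in C}\langle F(v),v-u\rangle\le \frac{256\,\beta^2(L+4HD)D^2}{n+1}. \tag{1.1}
$$
The order $1/n$ persists for Hölder derivatives of order $\alpha>1-2/q$, where $X$ has cotype $q$ (Theorem 3.1). For a uniformly convex and smooth norm, we combine this rate with strong convergence and a self-adaptive step size (Theorem 3.2). For deterministic methods the order is optimal in infinite dimensions, and UMD cannot be replaced by uniform convexity and uniform smoothness (Theorem 3.3). We know of no earlier dimension-free $O(1/N)$ bound for general smooth monotone mappings in $L_p$, $p>2$, using values alone. Unlike [10], we require monotonicity, differentiability and a bounded feasible set.

The proof has two main ingredients. First, $F$ is evaluated only at slowly moving averages, and the extragradient steps are driven by weighted increments of these values. This is related to anytime averaging [16] and to the correction term in [17]. The errors then have the form $A_t(y_t-x_t)$, with linear operators $A_t$ that vary slowly in $t$. Such families are bounded with respect to Rademacher averages [18]. Second, the distance-generating function changes at every step, so that it absorbs errors measured by these averages. We construct it by Burkholder's method [19], which Foster, Rakhlin and Sridharan [20] used for adaptive online learning in UMD spaces.

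Section 2 contains the preliminaries and this construction. Section 3 gives the algorithms, their analysis and the lower bounds. Section 4 contains examples.

## 2. Mathematical preliminaries

Let $X$ be a real Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. Given $F:C\to X^*$, we seek $x\in C$ with
$$
\langle F(x),u-x\rangle\ge0,\quad \forall u\in C. \tag{2.1}
$$
We write $S$ for the solution set and put
$$
\operatorname{Gap}(x)=\sup_{u\in C}\langle F(x),x-u\rangle .
$$
For monotone $F$, this Stampacchia gap dominates the dual gap $\sup_{u\in C}\langle F(u),x-u\rangle$.

**Definition 2.1.** Let $L>0$, $H\ge0$ and $0<\alpha\le1$. The mapping $F$ is called:

(A1) *monotone on $C$*, if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$;

(A2) *$(L,H,\alpha)$-smooth on $C$*, if it is continuously Fréchet differentiable on a neighborhood of $C$ and
$$
\|F'(x)\|\le L,\qquad \|F'(x)-F'(y)\|\le H\|x-y\|^\alpha,\quad \forall x,y\in C.
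$$

Let $r_i$ and $\varepsilon_i$ be independent uniform random signs. For finite sequences $a=(a_1,\dots,a_m)$ in $X$ and $e=(e_1,\dots,e_m)$ in $X^*$, set
$$
[a]=\Big(\mathbb E\Big\|\sum_i r_ia_i\Big\|^2\Big)^{1/2},\qquad
[e]_*=\sup\Big\{\sum_i\langle e_i,b_i\rangle:[b]\le1\Big\}.
$$
Both are norms. They are unchanged by permutations, changes of signs and insertion of zeros, and they do not increase when entries are deleted. They vanish on the empty sequence. A comma denotes concatenation.

A *dyadic sequence* is a finite, possibly empty, random sequence $d$ with $d_i=\varepsilon_i\phi_i(\varepsilon_1,\dots,\varepsilon_{i-1})\in X$. We write $\Sigma d=\sum_i d_i$. The space $X$ is *UMD* with constant $\beta\ge1$ if
$$
\mathbb E\Big\|\sum_i\theta_id_i\Big\|^2\le\beta^2\,\mathbb E\|\Sigma d\|^2
$$
for all dyadic sequences and all signs $\theta_i$. It has *cotype* $q\in[2,\infty)$ with constant $c_q$ if $(\sum_i\|a_i\|^q)^{1/q}\le c_q[a]$ for all $a$.

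UMD spaces are reflexive and have finite cotype. For $1<p<\infty$, the spaces $L_p$, $W^{1,p}$ and the Schatten class $S_p$ are UMD and have cotype $\max\{2,p\}$; see [21].

For a convex function $f$, put
$$
\Delta_f(x,y,z)=f(x)+f(y)+f(z)-3f\Big(\frac{x+y+z}3\Big).
$$
This quantity is nonnegative, symmetric in $x,y,z$, additive in $f$, and zero for affine $f$.

**Lemma 2.1.** Let $a,b$ be sequences in $X$ of equal length.

(1) If $A:X\to X^*$ is bounded and linear, then $\sum_i\langle Aa_i,b_i\rangle\le\|A\|[a][b]$.

(2) If $X$ has cotype $q$ and the indices are partitioned into $m$ blocks $I$, then $\sum_I[a_I][b_I]\le c_q^2m^{1-2/q}[a][b]$.

(3) If $X$ is UMD, then $\mathbb E[d]^2\le\beta^2\mathbb E\|x+\Sigma d\|^2$ for all $x\in X$ and all dyadic $d$.

(4) If $f$ is convex, then $f(x)+f(y)-2f(\frac{x+y}2)\le\Delta_f(x,y,z)$.

*Proof.* (1) The sum equals $\mathbb E\langle A\sum r_ia_i,\sum r_ib_i\rangle$. Apply the Cauchy–Schwarz inequality.

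(2) Put $\xi_I=\sum_{i\in I}r_ia_i$. The triangle inequality in $\ell_{q/2}$ and cotype give
$$
\Big(\sum_I[a_I]^q\Big)^{2/q}\le\mathbb E\Big(\sum_I\|\xi_I\|^q\Big)^{2/q}\le c_q^2[a]^2 .
$$
The same holds for $b$, and Hölder's inequality gives the claim.

(3) Let $\varepsilon_0$ be a further independent sign. Apply the UMD inequality to $(\varepsilon_0x,\varepsilon_0d_1,\varepsilon_0d_2,\dots)$ and average over the signs $\theta_i$. This gives $\mathbb E[x,d]^2\le\beta^2\mathbb E\|x+\Sigma d\|^2$, and $[d]\le[x,d]$.

(4) Use $3f(\frac{x+y+z}3)\le2f(\frac{x+y}2)+f(z)$. □

For a space of cotype $q$, define
$$
\rho_n=1\quad\text{if }\alpha=1,\qquad
\rho_n=2c_q^2\sum_{j\ge0:\,2^j\le n}\Big(\frac{2^j}n\Big)^{\alpha-1+2/q}\quad\text{if }0<\alpha<1. \tag{2.2}
$$
Thus $\rho_n$ is bounded if $\alpha>1-2/q$. It is $O(\log n)$ if $\alpha=1-2/q$, and $O(n^{1-2/q-\alpha})$ if $\alpha<1-2/q$.

The next lemma is a discrete version of the R-boundedness of smooth operator-valued functions [18].

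**Lemma 2.2.** Let $X$ have cotype $q$. Let $A_0=0,A_1,\dots,A_n:X\to X^*$ be linear operators with $\|A_t-A_s\|\le M(|t-s|/n)^\alpha$. Then
$$
[A_1a_1,\dots,A_na_n]_*\le M\rho_n[a_1,\dots,a_n].
$$

*Proof.* Fix $b\in X^n$. If $\alpha=1$, Lemma 2.1(1) gives
$$
\sum_t\langle A_ta_t,b_t\rangle=\sum_{j=1}^n\sum_{t\ge j}\langle(A_j-A_{j-1})a_t,b_t\rangle\le M[a][b].
$$
If $\alpha<1$, put $\pi_j(t)=2^j\lfloor t/2^j\rfloor$ and write
$$
A_t=\sum_{j\ge0:\,2^j\le n}\big(A_{\pi_j(t)}-A_{\pi_{j+1}(t)}\big).
$$
The $j$-th summand has norm at most $M(2^j/n)^\alpha$. As a function of $t$, it is constant on each of at most $2n/2^j$ blocks. By Lemma 2.1(1),(2), its contribution to $\sum_t\langle A_ta_t,b_t\rangle$ is at most
$$
M(2^j/n)^\alpha c_q^2(2n/2^j)^{1-2/q}[a][b].
$$
Summing over $j$ proves the lemma. □

**Definition 2.2.** An *adaptive geometry* on $X$ is a family of continuous convex functions $h(\cdot\,;a,e):X\to\mathbb R$, indexed by finite sequences $a$ in $X$ and $e$ in $X^*$ of equal length. We require $h(\cdot\,;\emptyset,\emptyset)\ge0$ and
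$$
h\big(z;(a,y-x),(e,g)\big)-h(z;a,e)+\langle g,z-y\rangle\ge-\tfrac12\Delta_{h(\cdot;a,e)}(x,y,z) \tag{2.3}
$$
for all $x,y,z\in X$ and $g\in X^*$.

Condition (2.3) is a history-dependent form of area convexity [12]. It makes no reference to $F$.

**Lemma 2.3.** Every UMD space has an adaptive geometry such that $h(\cdot\,;a,e)-\|\cdot\|^2$ is convex and
$$
h(x;a,e)\le4\beta^2\|x\|^2-\tfrac1{64}[a]^2+4[e]_*^2 . \tag{2.4}
$$

*Proof.* **Step 1.** Two Bellman functions. For $d\in X^m$, let
$$
\psi(e;d)=\inf_{f\in(X^*)^m}\Big([e,f]_*^2-2\sum_i\langle f_i,d_i\rangle\Big).
$$
Taking infima over all dyadic sequences, define
$$
P(x;a)=\inf_d\mathbb E\big(2\beta^2\|x+\Sigma d\|^2-[a,d]^2\big),
$$
$$
Q(x;e)=\inf_d\mathbb E\big(\beta^2\|x+\Sigma d\|^2+\psi(e;d)\big).
$$
We have $[a,d]^2\le2[a]^2+2[d]^2$ and $\psi(e;d)\ge-[d]^2$. Lemma 2.1(3) and the choice $d=\emptyset$ therefore give
$$
-2[a]^2\le P(x;a)\le2\beta^2\|x\|^2-[a]^2,\qquad
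0\le Q(x;e)\le\beta^2\|x\|^2+[e]_*^2. \tag{2.5}
$$
Appending an entry to $a$ cannot increase $P$, and appending one to $e$ cannot decrease $Q$. Zero entries and signs of entries have no effect.

For $x,b\in X$ and $f\in X^*$, we claim that
$$
2P(x;a)\le P(x+b;(a,b))+P(x-b;a), \tag{2.6}
$$
$$
2Q(x;e)\le Q(x+b;(e,f))-2\langle f,b\rangle+Q(x-b;e). \tag{2.7}
$$
Take dyadic sequences $d^+$ and $d^-$, padded with zeros to equal length. Form the dyadic sequence that starts with $\varepsilon_1b$ and continues with $d^\pm$ when $\varepsilon_1=\pm1$. Then (2.6) follows from $[a,-b,d^-]\ge[a,d^-]$, and (2.7) follows from
$$
\psi(e;(b,d^+))\le\psi((e,f);d^+)-2\langle f,b\rangle,\qquad
\psi(e;(-b,d^-))\le\psi(e;d^-).
$$
In particular, $P(\cdot\,;a)$ and $Q(\cdot\,;e)$ are midpoint convex. They are bounded on bounded sets, hence convex and continuous.

**Step 2.** Verification of (2.3). Fix $x,y,z$, and write $\Delta_P$ and $\Delta_Q$ for $\Delta_{P(\cdot;a)}(x,y,z)$ and $\Delta_{Q(\cdot;e)}(x,y,z)$. The function
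$$
\ell(b)=P(z;a)-P(z;(a,b))
$$
is even and vanishes at $0$. It is convex, because $b\mapsto P(z;(a,b))$ is an infimum of concave functions.

Apply (2.6) at the midpoints of $[x,z]$ and $[y,z]$. With Lemma 2.1(4), this gives
$$
\ell\Big(\frac{z-x}2\Big)\le\Delta_P,\qquad \ell\Big(\frac{z-y}2\Big)\le\Delta_P .
$$
Since $\frac{y-x}8=\frac14\cdot\frac{z-x}2+\frac14\cdot\frac{y-z}2+\frac12\cdot0$, we obtain
$$
P\big(z;(a,\tfrac{y-x}8)\big)-P(z;a)\ge-\tfrac12\Delta_P. \tag{2.8}
$$

Next let $\eta=Q(z;(e,2g))-Q(z;e)\ge0$. Apply (2.7) at $(y+z)/2$, with $b=(z-y)/2$ and $f=-2g$. It yields $\eta+2\langle g,z-y\rangle\ge-\Delta_Q$. As $\eta\ge\eta/2$,
$$
\eta+\langle g,z-y\rangle\ge-\tfrac12\Delta_Q. \tag{2.9}
$$
Set
$$
h(x;a,e)=\|x\|^2+P(x;a/8)+Q(x;2e).
$$
Then (2.8) and (2.9), used with the histories $a/8$ and $2e$, give (2.3). The remaining assertions follow from (2.5) and the convexity of $P$ and $Q$. □

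## 3. Main results

We first treat a fixed number of iterations, then remove the need to know the constants, and finally prove the lower bounds.

**Assumption 3.1:**

(a) $X$ is a UMD space with constant $\beta$ and cotype $q$. The set $C$ is nonempty, closed and convex, with diameter $D<\infty$.

(b) $F$ is monotone and $(L,H,\alpha)$-smooth on $C$.

We put $M=L+4HD^\alpha$ and define $\rho_n$ by (2.2). All minima below exist by weak compactness, and any minimizer may be chosen.

**Algorithm 3.1:**

(Step 0) Choose an adaptive geometry $h$, a point $w\in C$, $\lambda>0$ and $n\ge1$. Set $v_0=w$, $t=1$, and
$$
\tau_i=\frac2{i+1},\qquad\Gamma_i=\frac{i(i+1)}{2n}.
$$
Write $a^i=(a_1,\dots,a_i)$, $e^i=(e_1,\dots,e_i)$, $h_i=h(\cdot\,;a^i,e^i)$, and
$$
s_i=\lambda\Gamma_iF(v_i),\qquad \Phi_i(x)=\langle s_i,x-w\rangle+h_i(x-w).
$$

(Step 1) Compute
$$
x_t\in\operatorname*{argmin}_{x\in C}\Phi_{t-1}(x),\qquad
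\hat v_t=(1-\tau_t)v_{t-1}+\tau_tx_t,\qquad
m_t=\lambda\Gamma_tF(\hat v_t)-s_{t-1}.
$$

(Step 2) Compute
$$
y_t\in\operatorname*{argmin}_{y\in C}\{\Phi_{t-1}(y)+2\langle m_t,y\rangle\},\qquad
v_t=(1-\tau_t)v_{t-1}+\tau_ty_t.
$$

(Step 3) Set
$$
a_t=y_t-x_t,\qquad e_t=\lambda\Gamma_t\big(F(v_t)-F(\hat v_t)\big).
$$
If $t=n$, return $v_n$. Otherwise increase $t$ by one and go to Step 1.

Since $s_0=0$, the algorithm evaluates $F$ at $2n$ points of $C$. It never evaluates $F'$. The doubled extrapolation step is borrowed from [12,13].

**Lemma 3.1.** Let $X$ be reflexive, $C$ bounded, and $F$ monotone on $C$. For $0\le t\le n$,
$$
\min_C\Phi_t\ge\langle s_t,v_t-w\rangle. \tag{3.1}
$$
Consequently,
$$
\lambda\Gamma_t\langle F(v_t),v_t-u\rangle\le h_t(u-w),\quad\forall u\in C. \tag{3.2}
$$

*Proof.* Translate so that $w=0$. Fix $t\ge1$ and $z\in C$, and write $\Phi=\Phi_{t-1}$. The choices of $x_t$ and $y_t$ give
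$$
\Delta_{h_{t-1}}(x_t,y_t,z)=\Delta_\Phi(x_t,y_t,z)\le\Phi(y_t)+\Phi(z)-2\Phi(x_t),
$$
$$
\langle m_t,z-y_t\rangle\ge\tfrac12\big(\Phi(y_t)-\Phi(z)\big).
$$
Since $s_t-s_{t-1}=m_t+e_t$, these inequalities and (2.3) imply
$$
\begin{aligned}
\Phi_t(z)-\langle s_t-s_{t-1},y_t\rangle
&=\Phi(z)+h_t(z)-h_{t-1}(z)+\langle e_t,z-y_t\rangle+\langle m_t,z-y_t\rangle\\
&\ge\Phi(x_t).
\end{aligned}
$$
Hence
$$
\min_C\Phi_t\ge\min_C\Phi_{t-1}+\langle s_t-s_{t-1},y_t\rangle. \tag{3.3}
$$

Now $y_t-v_t=(1-\tau_t)(y_t-v_{t-1})$ and $(1-\tau_t)\Gamma_t=\Gamma_{t-1}$. By monotonicity,
$$
\begin{aligned}
&\langle s_t-s_{t-1},y_t\rangle-\langle s_t,v_t\rangle+\langle s_{t-1},v_{t-1}\rangle\\
&\qquad=\langle s_t,y_t-v_t\rangle-\langle s_{t-1},y_t-v_{t-1}\rangle\\
&\qquad=\frac{\lambda\Gamma_{t-1}}{\tau_t}\langle F(v_t)-F(v_{t-1}),v_t-v_{t-1}\rangle\ge0 .
\end{aligned}
$$
Together with (3.3) and $\min_C\Phi_0\ge0$, this proves (3.1) by induction. Inequality (3.2) follows from $\Phi_t(u)\ge\min_C\Phi_t$. □

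The following lemma is the only place where continuity of the derivative is used quantitatively.

**Lemma 3.2.** Under Assumption 3.1, $[e^t]_*\le\lambda M\rho_n[a^t]$ for $1\le t\le n$.

*Proof.* For $0\le\theta\le1$, let $v_t(\theta)=\hat v_t+\theta\tau_ta_t\in C$. Since $v_t(1)=v_t$ and $\Gamma_t\tau_t=t/n$, we have
$$
e_t=\lambda A_ta_t,\qquad A_t=\frac tn\int_0^1F'(v_t(\theta))\,d\theta .
$$
Let $1\le s<t\le n$. Passing through the points $v_s,\dots,v_{t-1}$ gives
$$
\|v_t(\theta)-v_s(\theta)\|\le D\sum_{i=s}^t\tau_i\le\frac{4D(t-s)}s .
$$
Therefore
$$
\|A_t-A_s\|\le L\frac{t-s}n+\frac snH\Big(\frac{4D(t-s)}s\Big)^\alpha\le M\Big(\frac{t-s}n\Big)^\alpha .
$$
The final bound also holds for $s=0$ and $A_0=0$, because $\|A_t\|\le Lt/n$. Apply Lemma 2.2 to $(a_1,\dots,a_t,0,\dots,0)$. □

**Theorem 3.1.** Let Assumption 3.1 hold, and run Algorithm 3.1 with the geometry of Lemma 2.3. If
$$
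[e^t]_*\le\tfrac1{32}[a^t],\quad 1\le t\le n, \tag{3.4}
$$
then
$$
\langle F(v_n),v_n-u\rangle\le\frac{8\beta^2\|u-w\|^2}{\lambda(n+1)},\quad\forall u\in C, \tag{3.5}
$$
$$
\|v_n-w\|\le23\beta\|u-w\|,\quad\forall u\in S. \tag{3.6}
$$
Condition (3.4) holds whenever $\lambda\le1/(32M\rho_n)$. For $\lambda=1/(32M\rho_n)$,
$$
\operatorname{Gap}(v_n)\le\frac{256\beta^2\rho_nMD^2}{n+1}=
\begin{cases}
O(1/n),&\alpha>1-2/q,\\
O((\log n)/n),&\alpha=1-2/q,\\
O(n^{-\alpha-2/q}),&\alpha<1-2/q.
\end{cases}
\tag{3.7}
$$
In particular, (1.1) holds when $\alpha=1$.

*Proof.* We may assume that $w=0$.

**Step 1.** The gap estimate. By (2.4) and (3.4),
$$
h_t(u)\le4\beta^2\|u\|^2-\tfrac3{256}[a^t]^2,\quad 0\le t\le n. \tag{3.8}
$$
As $\Gamma_n=(n+1)/2$, inequality (3.2) gives (3.5). Lemma 3.2 gives the sufficient condition on $\lambda$, and (3.7) follows.

**Step 2.** The distance estimate. Let $u\in S$. Monotonicity gives $\langle s_t,v_t-u\rangle\ge0$. By (3.1),
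$$
0\le\Phi_t(u)-\min_C\Phi_t\le h_t(u). \tag{3.9}
$$
From (3.8) and (3.9), we get $\|a_t\|\le[a^t]\le19\beta\|u\|$.

For $t<n$, the point $x=x_{t+1}$ minimizes $\Phi_t$ on $C$, and $\Phi_t-\|\cdot\|^2$ is convex. Thus
$$
\begin{aligned}
\Phi_t(u)-\Phi_t(x)&\ge\Phi_t(u)+\Phi_t(x)-2\Phi_t\Big(\frac{u+x}2\Big)\\
&\ge\|u\|^2+\|x\|^2-\tfrac12\|u+x\|^2\ge\tfrac12(\|x\|-\|u\|)^2 .
\end{aligned}
$$
By (3.8) and (3.9), $\|x_{t+1}\|\le(1+2\sqrt2\beta)\|u\|\le4\beta\|u\|$. Hence $\|y_t\|\le23\beta\|u\|$ for all $t$. Since $\tau_1=1$, the point $v_n$ is a convex combination of the $y_t$. This proves (3.6). □

We now add a fixed point problem. In a smooth space, let $J$ be the normalized duality mapping and put
$$
V(x^*,u)=\|x^*\|^2-2\langle x^*,u\rangle+\|u\|^2 .
$$

**Assumption 3.2:**

(a) Assumption 3.1 holds with $\alpha>1-2/q$, and the norm of $X$ is uniformly convex and smooth.

(b) $T:C\to X$ is continuous, $S\cap\operatorname{Fix}(T)\ne\emptyset$, and $T$ is *relatively quasi-nonexpansive*, that is,
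$$
V(JTx,u)\le V(Jx,u),\quad\forall x\in C,\ u\in\operatorname{Fix}(T).
$$

This inequality for $T$ is used in the proof in [10]. We assume it directly. Since $S\neq\emptyset$ by [1], the choice $T=I$ is always allowed. The outer loop below is of shrinking projection type [22].

**Algorithm 3.2:**

(Step 0) Choose $x_0\in X$ and $\lambda_0>0$. Set $C_0=C$ and $k=0$.

(Step 1) Let $w_k$ be the point of $C_k$ nearest to $x_0$. Compute
$$
p_k=\operatorname*{argmin}_{u\in C}\{\lambda_k\langle F(w_k),u\rangle+\|u-w_k\|^2\},
$$
$$
C_{k+1}=\{u\in C_k:\langle F(p_k),u-p_k\rangle\le0,\ V(JTw_k,u)\le V(Jw_k,u)\}.
$$

(Step 2) Run Algorithm 3.1 with the geometry of Lemma 2.3, $w=w_k$, $\lambda=\lambda_k$ and $n=2^k$. Call stage $k$ *successful* if (3.4) holds and
$$
\lambda_k\|F(p_k)-F(w_k)\|\le\tfrac12\|p_k-w_k\|. \tag{3.10}
$$

(Step 3) If the stage is successful, set $z_k=v_n$ and $\lambda_{k+1}=\lambda_k$. Otherwise set $z_k=w_k$ and $\lambda_{k+1}=\lambda_k/2$. Increase $k$ by one and go to Step 1.

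The algorithm does not use $L$, $H$, $\alpha$ or $D$.

**Theorem 3.2.** Under Assumption 3.2, the sequence $\{z_k\}$ converges strongly to the point of $S\cap\operatorname{Fix}(T)$ nearest to $x_0$. Put $\rho=\sup_n\rho_n<\infty$. At most $\max\{0,\lceil\log_2(32\lambda_0M\rho)\rceil\}$ stages are unsuccessful, and every successful stage satisfies
$$
\operatorname{Gap}(z_k)\le\frac{40\beta^2D^2\max\{\lambda_0^{-1},64M\rho\}}{N_k}, \tag{3.11}
$$
where $N_k$ is the number of evaluations of $F$ in stages $0,\dots,k$.

*Proof.* **Step 1.** The rate. If $\lambda_k\le1/(32M\rho)$, then (3.4) holds by Theorem 3.1. So does (3.10), because $F$ is $L$-Lipschitz on $C$ and $\rho\ge1$. This bounds the number of unsuccessful stages and shows that
$$
\lambda_k\ge\min\{\lambda_0,1/(64M\rho)\}.
$$
In particular, $\lambda_k$ eventually equals a constant $\lambda>0$. Moreover,
$$
N_k\le\sum_{j=0}^k(2^{j+1}+2)\le5\cdot2^k ,
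$$
so (3.5) gives (3.11).

**Step 2.** Convergence of $\{w_k\}$. Both conditions defining $C_{k+1}$ are affine in $u$. They hold on $S\cap\operatorname{Fix}(T)$, by monotonicity and Assumption 3.2(b). Thus the $C_k$ are nested closed convex sets containing $S\cap\operatorname{Fix}(T)$.

The numbers $\|w_k-x_0\|$ are nondecreasing and bounded. For $l\ge k$,
$$
\Big\|\frac{w_k+w_l}2-x_0\Big\|\ge\|w_k-x_0\| .
$$
By uniform convexity, $\{w_k\}$ is a Cauchy sequence. Its limit $w_\infty$ is the point of $\bigcap_kC_k$ nearest to $x_0$.

**Step 3.** Identification of the limit. For large $k$, the definition of $p_k$ gives $\lambda\langle F(w_k),w_k-p_k\rangle\ge\|p_k-w_k\|^2$. Using (3.10), $w_\infty\in C_{k+1}$ and the boundedness of $F$ on $C$, we obtain
$$
\tfrac12\|p_k-w_k\|^2\le\lambda\langle F(p_k),w_k-p_k\rangle\le\lambda\langle F(p_k),w_k-w_\infty\rangle\to0 .
$$
Passing to the limit in the inequality defining $p_k$ yields
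$$
\lambda\langle F(w_\infty),u-w_\infty\rangle+\|u-w_\infty\|^2\ge0,\quad\forall u\in C.
$$
Replace $u$ by $w_\infty+\theta(u-w_\infty)$, divide by $\theta$ and let $\theta\downarrow0$. This shows that $w_\infty\in S$.

Also $V(JTw_k,w_\infty)\le V(Jw_k,w_\infty)\to0$. Since $T$ is continuous and $J$ is norm-to-weak continuous, $V(JTw_\infty,w_\infty)=0$. Strict convexity gives $Tw_\infty=w_\infty$. Hence $w_\infty$ is the common solution nearest to $x_0$.

Finally, (3.6) gives $\|z_k-w_k\|\le23\beta\|w_\infty-w_k\|\to0$. □

We turn to lower bounds. A *deterministic method with $N$ evaluations* chooses $N$ query points and then an output, each as an arbitrary function of the values of $F$ already observed. A linear operator $A:X\to X^*$ is *skew* if $\langle Ax,x\rangle=0$ for all $x$. An affine mapping with a skew linear part of norm at most one is monotone and $(1,0,1)$-smooth. The proof below adapts the classical chain argument [6,7].

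**Theorem 3.3.** In both statements, $C$ is the closed unit ball of $X$.

(1) Let $X$ be infinite-dimensional and reflexive. For every $N$ and every deterministic method with $N$ evaluations, there is an affine $F$, with skew linear part of norm at most one, for which the output has gap at least $1/(32(N+1))$.

(2) For every $q\in(2,\infty)$ there is a uniformly convex and uniformly smooth space $X$ in which the same assertion holds with the bound $(N+1)^{-2/q}/20$.

*Proof.* We prove (2) first. Complex spaces will be regarded as real spaces, using the real part of the duality pairing.

**Step 1.** The space. Let $\mathcal H$ be complex $\ell_2$, with inner product $(\cdot|\cdot)$. Let $\mathcal D$ be a countable dense subset of its unit sphere, and let $\mathcal T$ be the set of finite strings over $\mathcal D$, including the empty string. For $c:\mathcal T\to\mathcal H$ and $\sigma=(d_1,\dots,d_k)\in\mathcal T$, put
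$$
\varphi_\sigma(c)=\sum_{i=1}^k\big(c(d_1,\dots,d_{i-1})\,\big|\,d_i\big),\qquad
\|c\|_0=\sup_\sigma|\varphi_\sigma(c)| .
$$
Since $\|c(\sigma)\|\le2\|c\|_0$, the functions with $\|c\|_0<\infty$ form a Banach space. Let $Y_0$ be the closure in it of the finitely supported functions, and let $Y_1=\ell_2(\mathcal T;\mathcal H)$. By complex interpolation, define
$$
Y=[Y_0,Y_1]_{2/q},\qquad Z=[c_0(\mathcal H),\ell_2(\mathcal H)]_{2/q}=\ell_q(\mathcal H).
$$
We use three standard facts:

- An operator with endpoint norms $K_0,K_1$ has interpolated norm at most $K_0^{1-2/q}K_1^{2/q}$ [23].
- We have $Y^*=[Y_0^*,Y_1^*]_{2/q}$, because $Y_1$ is reflexive and $Y_0\cap Y_1$ is dense in both endpoints [23].
- A complex interpolation space is uniformly convex if one endpoint is [24].

Thus $Y$ and $Y^*$ are uniformly convex, and $X=Z\oplus_2Y^*$ is uniformly convex and uniformly smooth.

**Step 2.** The mappings. Let $m=N+1$. Take unit vectors $\xi_1,\dots,\xi_m\in\mathcal H$, a string $\sigma=(d_1,\dots,d_m)$, and vectors $\zeta_i$ with $\|\zeta_i\|\le2$ and $(\zeta_i|d_i)=1$. Let $f_i\in Y$ have the value $\zeta_i$ at $(d_1,\dots,d_{i-1})$ and vanish elsewhere. Set $f_{m+1}=0$, $t_0=0$, $t_i(x)=(x_i|\xi_i)$, and
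$$
Bx=\sum_{i=1}^mt_i(x)(f_i-f_{i+1})=\sum_{i=1}^m\big(t_i(x)-t_{i-1}(x)\big)f_i,\qquad b=\tfrac12m^{-1/q}f_1 .
$$
Then $\|Bx\|_{Y_1}\le4\|x\|_2$.

Suppose that the longest common initial segment of a string $\sigma'$ and $\sigma$ has length $k$. Then $\varphi_{\sigma'}(Bx)$ equals $t_k(x)$ plus at most one further term, whose modulus is at most $4\|x\|_\infty$. So $\|Bx\|_0\le5\|x\|_\infty$. Interpolation gives
$$
\|B\|_{Z\to Y}\le5,\qquad\|\varphi_\sigma\|_{Y^*}\le m^{1/q},
$$
since the endpoint norms of $\varphi_\sigma$ are at most $1$ and $\sqrt m$.

The mapping $G(x,\eta)=(\eta\circ B,\,b-Bx)$ has a skew linear part of norm at most $5$. The vector $x^\circ=\frac12m^{-1/q}(\xi_1,\dots,\xi_m,0,\dots)$ has norm $1/2$ and satisfies $Bx^\circ=b$. Moreover,
$$
\langle G(x,\eta),(x,\eta)-(x^\circ,\eta')\rangle=\langle\eta',Bx-b\rangle .
$$
Taking $\|\eta'\|\le1/2$ shows that the gap of $G$ at $(x,\eta)$ is at least $\|Bx-b\|/2$. Since $\varphi_\sigma(Bx-b)=t_m(x)-\frac12m^{-1/q}$,
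$$
t_m(x)=0\quad\Longrightarrow\quad\operatorname{Gap}_G(x,\eta)\ge\tfrac14m^{-2/q}. \tag{3.12}
$$

**Step 3.** Answering the queries. Choose $\zeta_1=d_1\in\mathcal D$, and regard the output as query number $m$. When the $j$-th query $(x^j,\eta^j)$ is announced, choose $\xi_j$ orthogonal to the $j$-th coordinates of $x^1,\dots,x^j$.

If $j<m$, also choose $\zeta_{j+1}$ and $d_{j+1}$ so that $\eta^l(f_{j+1})=0$ for $l\le j$. To do so, take a unit vector $\zeta$ satisfying these finitely many linear conditions, take $d_{j+1}\in\mathcal D$ with $|(\zeta|d_{j+1})|\ge1/2$, and rescale $\zeta$.

These rules ensure that $t_i(x^j)=0$ for $i\ge j$ and $\eta^j(f_i)=0$ for $i>j$. Hence $G(x^j,\eta^j)$ is determined by the choices already made, and all answers are consistent with the final mapping. The output satisfies $t_m(x^m)=0$. Taking $F=G/5$ and using (3.12) proves (2).

**Step 4.** Proof of (1). Repeat Steps 2 and 3 with $q=2$, $\mathcal H=\mathbb R^{m+1}$ and the Euclidean spaces $Z=Y=\mathcal H^m$. Now let $f_i$ be a unit vector $\zeta_i$ placed in coordinate $i$, and replace $\varphi_\sigma$ by $c\mapsto\sum_i(c_i|\zeta_i)$. Then $\|B\|\le2$, and (3.12) holds on $E=Z\oplus_2Y^*$, wherever the output lies.

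Dvoretzky's theorem [25], applied to $X^*$, gives a linear map $i:E\to X^*$ with $\|y\|\le\|iy\|\le2\|y\|$. Its adjoint $U:X\to E$ has norm at most $2$, and $U(C)$ contains the unit ball of $E$.

A method for $F=\frac18\,U^*\circ G\circ U$ induces one for $G$. The linear part of $F$ is skew and has norm at most one. By (3.12), the output has gap at least $1/(32m)$. □

## 4. Examples

The geometry of Lemma 2.3 is defined by infima over martingales. In $L_p$ it can be replaced by a pointwise formula, whose weights resemble those of diagonal AdaGrad [26].

**Example 4.1.** Let $X=L_p(\mu)$, $2<p<\infty$, $p'=p/(p-1)$ and $K=p4^p$. For $x\in\mathbb R$ and $s,r\ge0$, set
$$
\Theta(x;s,r)=K|x|^p+K(s^{p-2}+r^{2-p'})x^2-s^p+Kr^{p'} .
$$
With $\mathsf s=(\sum a_i^2)^{1/2}$ and $\mathsf r=(\sum e_i^2)^{1/2}$, define
$$
h(x;a,e)=\int\Theta(x;\mathsf s,\mathsf r)\,d\mu .
$$
We claim that $h$ is an adaptive geometry. Moreover, under Assumption 3.1 with $q=p$, Algorithm 3.1 with this geometry and **any** $\lambda>0$ satisfies
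$$
\operatorname{Gap}(v_n)\le K_p\,\frac{D^p+(\lambda M\rho_n)^{p/(p-2)}}{\lambda(n+1)}, \tag{4.1}
$$
where $K_p$ depends only on $p$.

It suffices to check (2.3) pointwise. Put
$$
\delta=\max\{|y-x|,|z-y|\},\quad \tilde s^2=s^2+(y-x)^2,\quad \tilde r^2=r^2+g^2,
$$
$$
\kappa=\tilde r^{p'}-r^{p'},\qquad W=\delta^p+(s^{p-2}+r^{2-p'})\delta^2 .
$$
Clarkson's inequality states that $|x|^p+|y|^p-2|\frac{x+y}2|^p\ge2^{1-p}|x-y|^p$. With Lemma 2.1(4), it gives $\frac12\Delta_{\Theta(\cdot;s,r)}(x,y,z)\ge p2^pW$. Also,
$$
\tilde s^p-s^p\le\tfrac p2(s^2+\delta^2)^{p/2-1}\delta^2\le p2^{p-1}W .
$$
For $g\ne0$, concavity gives $\kappa\ge\frac12g^2\tilde r^{p'-2}$. If $|g|\le r$, it follows that
$$
|g|\delta\le\kappa+\tfrac12\tilde r^{2-p'}\delta^2\le\kappa+W .
$$
If $|g|>r$, then $\kappa\ge|g|^{p'}/3$, so $|g|\delta\le|g|^{p'}+\delta^p\le3\kappa+W$. The coefficient of $x^2$ in $\Theta$ increases with $s$ and $r$. Therefore
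$$
\Theta(z;\tilde s,\tilde r)-\Theta(z;s,r)+g(z-y)\ge(K-3)\kappa-(p2^{p-1}+1)W\ge-p2^pW,
$$
which proves (2.3).

Young's inequality gives a constant $K'$, depending only on $p$, such that
$$
h(x;a,e)\le K'\big(\|x\|_p^p+\|\mathsf r\|_{p'}^{p'}\big)-\tfrac12\|\mathsf s\|_p^p .
$$
Khintchine's inequality gives $[a]\le\sqrt p\,\|\mathsf s\|_p$. By duality, $\|\mathsf r\|_{p'}\le\sqrt p\,[e]_*$. Lemma 3.2 thus yields $\|\mathsf r\|_{p'}\le p\lambda M\rho_n\|\mathsf s\|_p$. Since $p'<p$, another application of Young's inequality and (3.2) prove (4.1).

**Example 4.2.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $2<p<\infty$ and $f\in L_{p'}(\Omega)$. Let $\mathbf b$ be a smooth, compactly supported, divergence-free vector field. On $W^{1,p}(\Omega)$, define
$$
\langle F(u),\phi\rangle=\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla\phi+\big(|u|^{p-2}u+\mathbf b\cdot\nabla u-f\big)\phi .
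$$
The convection term is skew, so $F$ is monotone. In general it is not a gradient.

Let $C$ consist of the functions with $u\ge0$ on $\partial\Omega$ and $\|u\|\le R$, where $\|u\|^p=\int(|u|^p+|\nabla u|^p)$ and $R^{p-1}>\|f\|_{p'}$. Testing (2.1) with $0$ shows that the ball constraint is inactive at a solution. Thus (2.1) is a Signorini problem for the $p$-Laplacian with convection.

Put $\alpha=\min\{1,p-2\}$. The derivative $\Lambda$ of $\xi\mapsto|\xi|^{p-2}\xi$ satisfies
$$
|\Lambda(\xi)-\Lambda(\eta)|\le c_p(|\xi|+|\eta|)^{p-2-\alpha}|\xi-\eta|^\alpha .
$$
By Hölder's inequality, $F'$ is $\alpha$-Hölder on bounded sets. Since $\alpha>1-2/p$, Theorem 3.2 with $T=I$ gives strong convergence and a gap $O(1/N)$ for every $p>2$.

**Example 4.3.** Let $X=\ell_\infty^d$, $d\ge2$, and $C=[-1,1]^d$. Here $\beta=O(\log d)$ [20,21]. If $F$ is monotone and $(L,H,1)$-smooth on $C$ as a mapping into $\ell_1^d$, then (1.1) gives a gap
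$$
O\big((L+H)(\log d)^2/N\big)
$$
from $N$ values. By comparison, a function that is 1-strongly convex for this norm has oscillation at least of order $d$ on the cube (see [13]). The bound of [4] therefore carries a factor $d$.

**Remark 4.1.** Our bounds count evaluations of $F$ and assume that the convex subproblems are solved exactly. We make no claim about the cost of computing the geometry of Lemma 2.3. The rate in Theorem 3.2 concerns the gap, and not the distance to the limit or the fixed point residual.

## 5. Conclusions

For monotone variational inequalities on bounded convex sets with a Lipschitz continuous derivative, the Hilbert space rate $O(1/N)$ is attainable from values alone in every UMD space. If the norm is uniformly convex and smooth, it is compatible with strong convergence and with a step size that requires no constants of the mapping. The order is optimal for deterministic methods in infinite dimensions, and uniform convexity and uniform smoothness alone do not suffice. We have not determined whether the Hölder threshold $1-2/q$ is sharp.
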